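# A Short Convergence Proof for Command Governors with Inexact Optimization and without Invariance

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Reference Governors (RGs) keep a stabilized system within its state and control constraints by altering the set-point that the system is asked to track. Their theory and applications are surveyed in [1].

The Command Governor (CG) of Bemporad, Casavola and Mosca [2] is an RG that applies the safe command nearest to the requested one. Safety is certified by a subset of the maximal output admissible set of Gilbert and Tan [3]. The classical analysis requires this subset to be invariant and the nearest command to be computed exactly. For governors that search along a line segment, Gilbert and Kolmanovsky [4] dispensed with invariance by holding the command when no feasible update exists.

Garone and Kolmanovsky [5] removed both requirements from the CG by passing the solver output through an acceptance test. A mechanism of this kind is also used in [6]. Their main result [5, Theorem 2] guarantees constraint satisfaction from a feasible start, and finite-time convergence of the command when the request is eventually constant. Besides regularity and geometric assumptions, it requires that the system track slowly varying commands and that the command make a fixed amount of progress whenever the state is near equilibrium. Its proof refers back to the convergence analysis of the conventional CG.

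This Note gives a direct proof of that theorem. Summing the acceptance test shows, in the usual way, that the command increments vanish. The progress condition, read at any one late instant, then says that the command already equals its target. There is no need to construct feasible steps, to identify a limit, or to show separately that the limit is attained. We also prove that the geometric and Lipschitz assumptions can be dropped, provided the target is well defined, and that progress at infinitely many instants is enough.

Section II fixes the notation, and Section III recalls the assumptions and the existing argument. Section IV contains the proof and its extension. Section V examines the remaining hypotheses on a scalar system, and Section VI concludes.

## II. Preliminaries

Consider the closed-loop system

$$x(t+1)=f(x(t),v(t)),\qquad t\in\mathbb Z_{\ge0},\tag{1}$$

with state $x(t)\in\mathbb R^n$ and applied command $v(t)\in\mathbb R^m$. The constraints are

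$$(x(t),v(t))\in\mathcal C\quad\text{for all }t\ge0.\tag{2}$$

The maximal output admissible set $O_\infty$ consists of the pairs $(x,v)$ such that the solution of Eq. (1) starting at $x$, with the command fixed at $v$, satisfies (2).

Fix a set $P\subseteq\mathbb R^{n+m}$ and a matrix $Q=Q^{\rm T}\succ0$, and write $\|z\|_Q^2=z^{\rm T}Qz$. Given a requested command $r(t)\in\mathbb R^m$, the conventional CG applies the solution of

$$\min_v\ \|v-r(t)\|_Q^2\quad\text{subject to}\quad(x(t),v)\in P.\tag{3}$$

## III. CG Convergence

We list the assumptions of [5] under their original labels.

- **A1.** If $(x,v)\in P$, then $(f(x,v),v)\in P$.
- **A2.** Every $v\in\mathbb R^m$ has a unique equilibrium $x_v=f(x_v,v)$, and $v\mapsto x_v$ is Lipschitz. The set $R_P=\{v:(x_v,v)\in P\}$ and all sections $P_x=\{v:(x,v)\in P\}$ are closed and convex.
- **A3.** There is $\varepsilon>0$ such that $(x,v)\in P$ whenever $v\in R_P$ and $\|x-x_v\|<\varepsilon$.
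- **A4.** $P\subseteq O_\infty\subseteq\mathcal C$.
- **A5.** For any command sequence with $v(t)-v(t-1)\to0$, the solutions of Eq. (1) satisfy $x(t)-x_{v(t)}\to0$.

As in [5], $R_P$ is understood to be nonempty. Under A2 the target

$$r^*(t)=\arg\min_{v\in R_P}\|v-r(t)\|_Q^2$$

is then well defined.

For an eventually constant request $r_0$, the convergence argument outlined in [5] for the conventional CG has four stages.

1. A descent inequality for $\|v(t)-r_0\|_Q^2$ shows that the command increments vanish, so that A5 applies.
2. Assumption A3 is used to show that small changes of the command are eventually feasible.
3. These feasible changes identify the only possible limit of $v(t)$, according to whether $r_0\in R_P$.
4. The limit is reached in finite time.

For the modified CG, [5] obtains the descent inequality from the acceptance test, adds the progress condition, and appeals to the same arguments.

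We keep stage 1. It goes back to [2] in this setting and is a standard argument for projection-type iterations [7]. Stages 2–4 are replaced by one comparison of two numbers. The closest precedent known to us is the end of the proof of [8, Proposition 5], which concerns a scalar RG for linear systems. There, steps of a fixed size are shown to be feasible and are then played against the vanishing of the increments. A fixed-decrease condition like (6) below also appears in [9, Proposition 6], where it bounds the number of command changes.

## IV. Modified Command Governor

The governor of [5] operates as follows.

**Modified CG.** At each $t\ge1$, a solver applied to problem (3) proposes a candidate $v'$, which need not be optimal or feasible. The governor sets $v(t)=v'$ if $(x(t),v')\in P$ and

$$\|v'-r(t)\|_Q^2\le\|v(t-1)-r(t)\|_Q^2-\|v'-v(t-1)\|_Q^2.\tag{4}$$

In every other case it sets $v(t)=v(t-1)$.

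The next statement is [5, Theorem 2] with the hypothesis A3 omitted.

**Theorem 1.** *Let A2, A4 and A5 hold, and let $v(t)$ be generated by the modified CG from $(x(0),v(0))\in P$. Suppose there are $\varepsilon',\delta'>0$ such that, at every $t\ge1$ with*

$$\|x(t)-x_{v(t-1)}\|<\varepsilon',\tag{5}$$

*the command $v(t)$ is feasible for problem (3) and satisfies*

$$\|v(t)-r^*(t)\|_Q^2\le\max\left\{0,\ \|v(t-1)-r^*(t)\|_Q^2-(\delta')^2\right\}.\tag{6}$$

*Then:*

1. *The constraints (2) hold.*
2. *If $r(t)=r_0\in R_P$ for all $t\ge\hat t$, then $v(t)=r_0$ for all large $t$.*
3. *If $r(t)=r_0\notin R_P$ for all $t\ge\hat t$, then $v(t)=r^*$ for all large $t$, where $r^*=\arg\min_{v\in R_P}\|v-r_0\|_Q^2$.*

*Proof.*

1\) Given $t$, let $s$ be the last instant in $[0,t]$ with $(x(s),v(s))\in P$. No candidate is accepted in $(s,t]$, so the command is constant on $[s,t]$. Since $P\subseteq O_\infty$, we have $(x(t),v(t))\in\mathcal C$.

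2), 3) Let $r^*$ be the value of $r^*(t)$ for $t\ge\hat t$; it equals $r_0$ when $r_0\in R_P$. The applied command always satisfies (4), trivially so when it is held. Summing gives

$$\|v(t)-r_0\|_Q^2+\sum_{k=s+1}^{t}\|v(k)-v(k-1)\|_Q^2\le\|v(s)-r_0\|_Q^2,\qquad\hat t\le s\le t.\tag{7}$$

Hence $v(t)$ is bounded and $v(t)-v(t-1)\to0$. By uniform continuity on bounded sets,

$$g(v(t))-g(v(t-1))\to0\quad\text{for every continuous map }g\text{ on }\mathbb R^m.\tag{8}$$

Take $g(v)=x_v$. Together with A5, this shows that (5), and therefore (6), holds for all large $t$.

Now take $g(v)=\|v-r^*\|_Q^2$. For all large $t$, the left side of (6) exceeds the second entry of the maximum. It is therefore at most the first entry, which is zero, and so $v(t)=r^*$. $\square$

**Remark 1:** As in the displayed condition in [5], the inequality (6) concerns the applied command $v(t)$. It would not be enough to impose it on a candidate that may then be rejected; see Section V. In [5], A3 and convexity also serve to explain how a solver can meet this hypothesis. That design question is separate from the theorem.

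**Remark 2:** One could also finish with a second descent argument, iterating (6) once (5) holds permanently. This uses (6) at consecutive instants, since the test (4) alone does not make the distance to $r^*$ monotone. For example, let $Q=I$, $R_P=\{v\in\mathbb R^2:v_2\le0\}$ and $r_0=(0,4)$. The step from $(0,-1)$ to $(2,0)$ satisfies (4) and doubles the distance to $r^*=0$. The proof above uses (6) only at the instant under consideration.

Apart from defining $x_v$ and $r^*$, assumption A2 entered only through the continuity of $x_v$. The next theorem, which is not needed for Theorem 1, removes that use as well and determines how often progress is required.

**Theorem 2.** *Let an equilibrium $x_v$ be given for every $v\in\mathbb R^m$, and let A5 hold. Let $v(t)$ be generated by the modified CG with any set $P$ and any solver, and let $r(t)=r_0$ for all $t\ge\hat t$. Then, for all $\varepsilon',\delta'>0$ and $p\in\mathbb R^m$:*

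1. *Condition (5) holds for all large $t$.*
2. *We have $v(t)=p$ for all large $t$ if and only if (6), with $p$ in place of $r^*(t)$, holds for infinitely many $t$.*

*Proof.* Statements (7) and (8), and the limit $v(t)-v(t-1)\to0$, were derived from the acceptance test alone, so they remain valid.

1\) Run a second copy $y(t+1)=f(y(t),u(t))$ of the system from $y(0)=x(0)$ and $u(0)=v(0)$. For $t\ge1$, let $u(t)$ be whichever of $v(t-1)$ and $v(t)$ has its equilibrium farther from $y(t)$, with ties broken arbitrarily. Since $u(t)-v(t)\to0$, the increments of $u$ vanish. Applying A5 to the copy gives

$$\|x_{v(t)}-x_{v(t-1)}\|\le2\,\|y(t)-x_{u(t)}\|\to0.$$

Applying A5 to the governed trajectory now gives $x(t)-x_{v(t-1)}\to0$.

2\) If $v(t)=p$, then (6) holds at $t$, which proves necessity. For sufficiency, use (8) with $g(v)=\|v-p\|_Q^2$. As in the proof of Theorem 1, $v(t)=p$ at every sufficiently late instant at which (6) holds. If $s<t$ are two such instants, then $v(s)=v(t)$, so the sum in (7) is zero and the command equals $p$ throughout $[s,t]$. Since $t$ can be taken arbitrarily large, the command equals $p$ from $s$ onward. $\square$

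**Remark 3:** Taking $p=r^*$ shows that Theorem 1 remains true without the Lipschitz, closedness and convexity requirements in A2, as long as the target is well defined. Theorem 2 also proves the relaxation stated in [5, Remark 2], in which (6) is required once in every $N$ consecutive instants that satisfy (5). In fact, no bound on the gaps between such progress instants is needed.

## V. Scalar Example

The following three cases show that the convergence conclusion depends on the hypotheses the proof retains. Let

$$x(t+1)=a\,x(t)+(1-a)\,v(t),\qquad a\ne1,\qquad\mathcal C=P=\mathbb R\times[-1,1],$$

with $Q=1$, $r(t)\equiv0$, $v(0)=1$, $\varepsilon'=1/2$ and $(\delta')^2=3/4$. Then $x_v=v$, $O_\infty=P$ and $r^*=0$, and A1–A4 hold. The error $e=x-v$ obeys

$$e(t+1)=a\,e(t)-\big(v(t+1)-v(t)\big),$$

so A5 holds when $|a|<1$.

*Progress must be made by the applied command.* Take $a=1/2$ and $x(0)=1$. Let the solver return $-1/2$ when $v(t-1)=1$, and $0$ otherwise. Every candidate is feasible and satisfies (6) when substituted for $v(t)$. For the candidate $-1/2$, however, the test (4) reads $1/4\le1-9/4$ and fails. Hence $v(t)\equiv1$.

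*The last term in (4) cannot be deleted.* Delete it, and take $a=1/2$ and $x(0)=-1/3$. Let the solver return $0$ when (5) holds, and $-v(t-1)$ otherwise. The candidate $0$ is always accepted, so the progress hypothesis holds. The resulting trajectory is $v(t)=(-1)^t$, $x(t)=-(-1)^t/3$, along which $|x(t)-v(t-1)|=2/3>\varepsilon'$. The command oscillates forever.

*Assumption A5 cannot be omitted.* Restore the full test (4), keep the last solver, and take $a=-1$ and $x(0)=0$. The progress hypothesis still holds. Under the command $1$ the state alternates between $0$ and $2$, so (5) never holds. The candidate $-1$ is rejected at every instant, and $v(t)\equiv1$.

## VI. Concluding Remarks

Under the hypotheses of [5], the modified CG is safe because its command has been held since the last instant at which the state–command pair was in $P$. For an eventually constant request, it converges in finite time because the acceptance test makes the steps too small to satisfy the progress condition anywhere but at the target. The geometry of $P$ helps in designing a solver that makes progress, but the convergence proof does not need it.

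## References

[1] Garone, E., Di Cairano, S., and Kolmanovsky, I., "Reference and Command Governors for Systems with Constraints: A Survey on Theory and Applications," *Automatica*, Vol. 75, 2017, pp. 306–328.

[2] Bemporad, A., Casavola, A., and Mosca, E., "Nonlinear Control of Constrained Linear Systems via Predictive Reference Management," *IEEE Transactions on Automatic Control*, Vol. 42, No. 3, 1997, pp. 340–349.

[3] Gilbert, E. G., and Tan, K. T., "Linear Systems with State and Control Constraints: The Theory and Application of Maximal Output Admissible Sets," *IEEE Transactions on Automatic Control*, Vol. 36, No. 9, 1991, pp. 1008–1020.

[4] Gilbert, E. G., and Kolmanovsky, I., "Fast Reference Governors for Systems with State and Control Constraints and Disturbance Inputs," *International Journal of Robust and Nonlinear Control*, Vol. 9, No. 15, 1999, pp. 1117–1141.

[5] Garone, E., and Kolmanovsky, I., "Command Governors with Inexact Optimization and without Invariance," *Journal of Guidance, Control, and Dynamics*, Vol. 45, No. 8, 2022, pp. 1523–1528. Statements and numbering are taken from arXiv:2111.10234.

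[6] Hosseinzadeh, M., Sinopoli, B., Kolmanovsky, I., and Baruah, S., "ROTEC: Robust to Early Termination Command Governor for Systems with Limited Computing Capacity," arXiv:2201.02856, 2022.

[7] Bauschke, H. H., and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017, Chaps. 4–5.

[8] Castroviejo-Fernandez, M., Li, H., Cotorruelo, A., Garone, E., and Kolmanovsky, I., "Less Conservative Robust Reference Governors and Their Applications," arXiv:2401.02054, 2024.

[9] Li, N., Kolmanovsky, I., and Girard, A., "A Reference Governor for Nonlinear Systems with Disturbance Inputs Based on Logarithmic Norms and Quadratic Programming," arXiv:1908.09460, 2019.
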